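# A short proof of limit-point optimality in utility-lifetime flow control with strongly concave objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He, Sun, Thulasiraman and Shen proposed the price-based algorithm DAULT for trading utility against lifetime in wireless sensor networks. Their main theorem says that its limit points are primal-dual optimal. We give a short, self-contained proof for strongly concave node objectives, delay-free updates and the full stepsize range $0<\delta<2/(\bar\alpha\bar L\widehat S)$ of their analysis. The proof compares the Lagrangian at two consecutive iterates, using only Taylor's formula in one variable and $2ab\le a^2+b^2$. It needs no regularity of the dual function, no matrix norms and no existence theorem for multipliers. An exact example shows that the theorem can fail with delayed updates, or with $\bar S$ in place of $\widehat S=\max\{2,\bar S\}$.

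*Keywords:* Wireless sensor network; Flow control; Dual decomposition; Convergence

## 1. Introduction

In price-based flow control, each link charges for congestion and each source picks the rate that is best at the current charges. In a wireless sensor network (WSN), a source also drains the batteries of its relays, so the node objectives are coupled. Chen et al. [1] remove this coupling by giving each relay a priced copy of every rate that it forwards. Their Theorem 1 states that, under a curvature assumption and a stepsize bound, every limit point of the resulting algorithm DAULT is primal-dual optimal.

The known proofs of such statements begin with a preparatory result. Either the dual function is shown to be smooth, or a saddle point is shown to exist. In this paper we dispense with both. The change of the Lagrangian in one round is a sum of three terms. Two are bounded by negative squares, and these squares absorb the third. Hence, if a limit point exists, the price increments tend to zero, and the update rule turns into the optimality conditions at that point. Section 5.1 contains the whole argument.

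We treat delay-free updates and the stepsize bound $2/(\bar\alpha\bar L\widehat S)$, as the proof in [1] does. The printed theorem has $\bar S$ for $\widehat S$, and the printed algorithm can be read as having a delay. With either change the statement is false in general. The other ambiguities in its hypotheses are harmless for the objective of [1], as we also prove.

Section 2 compares the argument with earlier ones. Sections 3 and 4 recall the problem and the algorithm. Section 5 gives the proofs, Section 6 gives the example, and Section 7 concludes.

## 2. Related work

The proof in [1] follows Low and Lapsley [2]. It computes the Hessian of the dual function, bounds it through three matrix norms, and invokes the convergence theorem for gradient projection [3]. A now standard variant avoids the Hessian. It differentiates the dual function by Danskin's theorem, shows that the maximizer is Lipschitz in the prices (see [4, Lemma 7]), and then applies the descent lemma. Both versions also need a bound on the norm of the constraint matrix.

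The shortest earlier argument that we know is the classical one for Uzawa's method [5, Section 9.4], of which DAULT is an instance. It obtains a saddle point from the Kuhn–Tucker theorem, adds the optimality inequalities at that point and at the iterate, and uses nonexpansiveness of the projection and the same norm bound. It also gives convergence of the entire primal sequence, which the theorem of [1] does not assert. Lu et al. [6] prove primal convergence without multipliers, using dual smoothness and half of the classical stepsize range.

The computation closest to ours is that of Yu and Neely [4, Lemma 4], who also absorb a cross term into two squares. They compare the iterate with the optimum, which gives half of the stepsize range and conclusions about running averages. We compare it with the next iterate.

The other ingredients also have precedents. Splitting the change of a dual value by freezing one argument is common; see [7, Lemma 3.2]. Completing a square is a standard way to bound the conjugate of a strongly convex function [8]. Our termwise estimate is the one behind the Schur test, and constants like our $\kappa$ appear in [9] and [10, Lemma 1]. The inequality of our Lemma 1 is itself the familiar sufficient decrease of the dual function. What we contribute is a direct route to it, and from it to the theorem, that omits the preparatory results.

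## 3. Problem statement

We keep the model of [1]. Each sensor $s\in S$ sends at rate $x_s\in[\underline m_s,\bar m_s]$, where $0\le\underline m_s\le\bar m_s<\infty$, along one simple path to a sink. Link $l\in L$ has capacity $c_l$. Norms are Euclidean, and Table 1 lists the remaining notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $L(s)$ | Links on the route of $s$ |
| $S(l)$ | Sensors whose routes use $l$ |
| $S_t(s)$ | Relays on the route of $s$ |
| $S_{in}(s)$ | Sensors for which $s$ is a relay |
| $y_{ss'}$ | Copy of $x_{s'}$ held by $s$, for $s'\in S_{in}(s)$ |

Sensor $s$ controls $x_s$ and its copies, which range over $X_s=[\underline m_s,\bar m_s]\times[0,\infty)^{S_{in}(s)}$. Its objective in [1] is

$$\widehat U_s=\gamma U_s(x_s)-(1-\gamma)\frac{\omega}{\beta-1}z_s^{\beta-1},\tag{1}$$

where $0\le\gamma\le1$, $\omega>0$, $\beta>1$, and the normalized power $z_s$ is a linear form in the variables of $s$ with positive coefficients. Our main proof does not depend on this formula.

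Put $\boldsymbol\chi=(\boldsymbol x,\boldsymbol y)\in X=\prod_sX_s$ and $F=\sum_s\widehat U_s$, and define the residuals

$$g_l(\boldsymbol\chi)=\sum_{s\in S(l)}x_s-c_l,\qquad g_{ss'}(\boldsymbol\chi)=y_{ss'}-x_{s'}.$$

The primal problem is to maximize $F$ on $X$ subject to all $g_l\le0$ and all $g_{ss'}=0$. For prices $\boldsymbol p=(\boldsymbol\lambda,\boldsymbol\mu)$ with $\boldsymbol\lambda\succeq0$, let

$$\mathcal L(\boldsymbol\chi,\boldsymbol p)=F(\boldsymbol\chi)-\boldsymbol p^T\boldsymbol g(\boldsymbol\chi),\qquad D(\boldsymbol p)=\sup_{\boldsymbol\chi\in X}\mathcal L(\boldsymbol\chi,\boldsymbol p).$$

The dual problem is to minimize $D$ over these prices. Every feasible $\boldsymbol\chi$ satisfies

$$F(\boldsymbol\chi)\le\mathcal L(\boldsymbol\chi,\boldsymbol p)\le D(\boldsymbol p).\tag{2}$$

## 4. Distributed algorithm

**Algorithm DAULT.** Start from any $\boldsymbol\chi(0)\in X$, $\boldsymbol\lambda(0)\succeq0$ and $\boldsymbol\mu(0)$. For $t=0,1,\dots$:

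(A) The links and relays update their prices, with $[a]^+=\max\{0,a\}$:

$$\lambda_l(t+1)=[\lambda_l(t)+\delta g_l(\boldsymbol\chi(t))]^+,\qquad \mu_{ss'}(t+1)=\mu_{ss'}(t)+\delta g_{ss'}(\boldsymbol\chi(t)).\tag{3}$$

(B) The sensors choose $\boldsymbol\chi(t+1)$ to maximize $\mathcal L(\cdot,\boldsymbol p(t+1))$ on $X$.

We note two points.

- Step (B) splits into one problem per sensor. These problems have solutions, since the assumptions below make their objectives continuous and coercive.
- The rates respond to the newest prices. This is the gradient projection iteration analyzed in [1, Section 5]. The time indices in the listing of [1, Section 4.1] would instead insert a delay of one round; see Section 6.

## 5. Convergence of the distributed algorithm

The assumptions of [1] are as follows.

- **A1:** Each $\widehat U_s$ is strictly concave and twice continuously differentiable on $X_s$.
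- **A2:** The minimum rates load every link below its capacity.
- **A3:** $-\nabla^2\widehat U_s\succeq\boldsymbol I/\alpha_s$ on $X_s$, for some $\alpha_s>0$.

We will not need A2. Define

$$\bar\alpha=\max_s\alpha_s,\quad \bar R=\max_s|L(s)|,\quad \bar R_{in}=\max_s|S_t(s)|,\quad \bar S=\max_l|S(l)|,$$

and put $\bar L=\bar R+\bar R_{in}$ and $\widehat S=\max\{2,\bar S\}$. Section 5.2 covers the other possible readings of $\bar R_{in}$ and of the domain in A3.

### 5.1. Optimality of limit points

The linear part $\boldsymbol K$ of $\boldsymbol g$ has entries $0,\pm1$. Write $i\sim j$ if the variable $\chi_j$ occurs in $g_i$, and let $n_j$ be the number of residuals in which it occurs. Thus $n_j=|L(s)|+|S_t(s)|\le\bar L$ for the rate $x_s$, and $n_j=1$ for a copy. No residual contains more than $\widehat S$ variables, so

$$\kappa:=\max_i\sum_{j:\,i\sim j}n_j\le\bar L\widehat S.\tag{4}$$

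Let $V(t)=\mathcal L(\boldsymbol\chi(t),\boldsymbol p(t))$.

**Lemma 1.** *Under A1 and A3, for every $\delta>0$ and $t\ge1$,*

$$V(t+1)\le V(t)-\Big(\frac1\delta-\frac{\bar\alpha\kappa}2\Big)\|\boldsymbol p(t+1)-\boldsymbol p(t)\|^2.\tag{5}$$

**Proof.** Write $(\boldsymbol\chi,\boldsymbol p)$ for the iterate at time $t$ and $(\boldsymbol\chi+\boldsymbol u,\boldsymbol p+\boldsymbol d)$ for the next one. Since $\boldsymbol g$ is affine,

$$V(t+1)-V(t)=\big[\mathcal L(\boldsymbol\chi+\boldsymbol u,\boldsymbol p)-\mathcal L(\boldsymbol\chi,\boldsymbol p)\big]-\boldsymbol d^T\boldsymbol g(\boldsymbol\chi)-\boldsymbol d^T\boldsymbol K\boldsymbol u.$$

By (B), the function $\varphi(\tau)=\mathcal L(\boldsymbol\chi+\tau\boldsymbol u,\boldsymbol p)$ on $[0,1]$ is largest at $0$, so $\varphi'(0)\le0$. By A3, $\varphi''\le-\|\boldsymbol u\|^2/\bar\alpha$. Taylor's formula gives

$$\mathcal L(\boldsymbol\chi+\boldsymbol u,\boldsymbol p)-\mathcal L(\boldsymbol\chi,\boldsymbol p)\le-\frac{\|\boldsymbol u\|^2}{2\bar\alpha}.\tag{6}$$

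By (3), either $d_i=\delta g_i(\boldsymbol\chi)$, or the price is cut off at zero and $\delta g_i(\boldsymbol\chi)\le d_i\le0$. In both cases $\delta d_ig_i(\boldsymbol\chi)\ge d_i^2$, so

$$-\boldsymbol d^T\boldsymbol g(\boldsymbol\chi)\le-\frac{\|\boldsymbol d\|^2}{\delta}.\tag{7}$$

Finally, applying $2ab\le a^2+b^2$ to each term gives

$$-\boldsymbol d^T\boldsymbol K\boldsymbol u\le\sum_{i\sim j}\Big(\frac{\bar\alpha n_j}{2}d_i^2+\frac{u_j^2}{2\bar\alpha n_j}\Big)\le\frac{\bar\alpha\kappa}2\|\boldsymbol d\|^2+\frac{\|\boldsymbol u\|^2}{2\bar\alpha}.\tag{8}$$

Adding (6)–(8) gives (5). □

**Theorem 1.** *Let A1 and A3 hold, and let $0<\delta<2/(\bar\alpha\kappa)$; by (4), this includes every $0<\delta<2/(\bar\alpha\bar L\widehat S)$. Then, from any starting point allowed in Section 4, every limit point $(\boldsymbol\chi^*,\boldsymbol p^*)$ of DAULT is primal-dual optimal.*

**Proof.** By (5), $V(t)$ is nonincreasing for $t\ge1$. It has a subsequence tending to $\mathcal L(\boldsymbol\chi^*,\boldsymbol p^*)$, so it converges. Then (5) forces $\boldsymbol p(t+1)-\boldsymbol p(t)\to0$.

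Passing to the limit in (3) along the subsequence gives

$$\lambda_l^*=[\lambda_l^*+\delta g_l(\boldsymbol\chi^*)]^+,\qquad g_{ss'}(\boldsymbol\chi^*)=0.$$

The first equation says that $g_l(\boldsymbol\chi^*)\le0$ and $\lambda_l^*g_l(\boldsymbol\chi^*)=0$. Hence $\boldsymbol\chi^*$ is feasible and $\mathcal L(\boldsymbol\chi^*,\boldsymbol p^*)=F(\boldsymbol\chi^*)$.

For each $\boldsymbol\chi\in X$, step (B) gives $\mathcal L(\boldsymbol\chi,\boldsymbol p(t))\le V(t)$. In the limit, $\mathcal L(\boldsymbol\chi,\boldsymbol p^*)\le F(\boldsymbol\chi^*)$. Thus $D(\boldsymbol p^*)\le F(\boldsymbol\chi^*)$, and (2) shows that both points are optimal. □

### 5.2. Other readings of the hypotheses

The proof is now complete. This subsection shows that no strength was lost in our reading of [1].

*The constant $\widehat S$.* Theorem 1 of [1] is printed with $\bar L\bar S$, whereas its proof arrives at $\bar L\widehat S$ in Eq. (40). The two agree if $\bar S\ge2$. If there are no relays, only link residuals occur, so $\kappa\le\bar L\bar S$ and the printed bound is again covered. In the remaining case the printed bound can fail (Section 6).

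*The constant $\bar R_{in}$.* We followed the verbal definition in [1]. The formula beside it reads $\max_s|S_{in}(s)|$, and for the objective (1) this value also works. Indeed, (1) depends on the copies through one linear form, so A1 forces $|S_{in}(s)|\le1$. This restriction is implicit in [1]. A link into a sensor then carries at most one flow. A link into a sink carries at most one relayed flow and one single-hop flow. Every rate has $n_j\le2\bar R-1$, while single-hop rates and copies have $n_j=1$. Hence

$$\kappa\le2\bar R\le\bar L\widehat S\quad\text{under either definition.}\tag{9}$$

*The domain in A3.* The proof in [1] uses the curvature bound at the maximizers for all prices, which is why we stated it on $X_s$. Its wording could also mean the smaller box $B_s\subset X_s$ on which $y_{ss'}\in[\underline m_{s'},\bar m_{s'}]$. For the objective (1), this weaker assumption suffices.

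**Proposition 1.** *Let the $\widehat U_s$ have the form (1) and satisfy A1, and let the inequality in A3 hold on $B_s$. If $0<\delta<2/(\bar\alpha\bar L\widehat S)$, with either definition of $\bar R_{in}$, then every limit point of DAULT is primal-dual optimal.*

**Proof.** For a sensor that relays nothing, $B_s=X_s$. We may therefore assume that a relay exists. Then $\bar L\ge\bar R+1\ge3$, so $\delta<1/(3\bar\alpha)$.

Fix a relay $s$, with rate $x$ and single copy $y=y_{ss'}$. Write

$$\widehat U_s=f(x)-h(z),\qquad z=ax+y,\qquad h(z)=Cz^{\beta-1},$$

with $a>0$. By A1, $C>0$ and $\beta>2$. Let $[z_-,z_+]$ be the range of $z$ on $B_s$. Testing A3 in the directions $(0,1)$ and $(1,-a)$ gives $h''\ge1/\bar\alpha$ on $[z_-,z_+]$ and $-f''\ge(1+a^2)/\bar\alpha$ on $[\underline m_s,\bar m_s]$.

Let $Z$ be the interval on which $h''\ge1/(2\bar\alpha)$. At points of $X_s$ with $z\in Z$, the curvature in any direction $(u,v)$ satisfies

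$$-f''u^2+h''(au+v)^2\ge\frac{(1+a^2)u^2+\frac12(au+v)^2}{\bar\alpha}\ge\frac{u^2+v^2/3}{\bar\alpha}.\tag{10}$$

We claim that $z(t)\in Z$ for all large $t$. Put $\nu=-\mu_{ss'}$. For $t\ge1$, step (B) gives $\nu\le h'(z)$, with equality if $y>0$. By (3), the next value of $\nu$ is

$$\nu^+=\nu+\delta(x_{s'}-y)=\nu+\delta(\zeta-z),\qquad \zeta=ax+x_{s'}\in[z_-,z_+].$$

Note also that $h'(z)-\delta z$ increases on $Z$. There are three cases.

- If $\beta=3$, then $h''$ is constant and the claim is immediate.
- If $\beta<3$, then $Z$ consists of the values $z\le z_0$, for some $z_0>z_+$. Whenever $z>z_0$, we have $y>0$, so $\nu>h'(z_0)$, and $\nu$ falls by at least $\delta(z_0-z_+)$. This cannot continue forever. Once $z\le z_0$, we get $\nu^+\le h'(z)+\delta(z_0-z)\le h'(z_0)$, so the next $z$ is also at most $z_0$.
- If $\beta>3$, then $Z=[z_0,\infty)$ with $z_0<z_-$. Suppose $\nu\ge h'(z_0)$. Then $z\ge z_0$, and the inequality persists: $\nu^+\ge\nu$ if $y=0$, and $\nu^+\ge h'(z)-\delta(z-z_0)\ge h'(z_0)$ if $y>0$. While $\nu<h'(z_0)$, either $y=0$ or $z<z_0$. So $\nu$ does not fall, and it rises by at least $\delta(z_--z_0)$ whenever $z<z_0$. Hence $z<z_0$ only finitely often.

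For large $t$, (10) therefore holds at every relay along the segment between consecutive iterates. This gives (6) with the squares of the copy coordinates divided by $3$. To match it, use the weight $3$ instead of $n_j=1$ for the copies in (8). By the count leading to (9), inequality (5) then holds for large $t$ with $2\bar R+2\le\bar L\widehat S$ in place of $\kappa$. The proof of Theorem 1 applies to this tail of the sequence. □

## 6. Numerical example

All values below are exact. Sensor 1 reaches a sink through sensor 2, over links 1 and 2. Sensor 2 sends its own data to another sink over link 3. Take $\boldsymbol c=(19,19,2)$, $x_1\in[0,40]$, $x_2\in[0,1]$, and

$$\widehat U_1=-\tfrac12(x_1-49)^2,\qquad \widehat U_2=-\tfrac72(x_2-10)^2-\tfrac35(x_2+y_{21})^2.$$

These have the form (1) with $\beta=3$. Assumptions A1–A3 hold with $\bar\alpha=1$, and we have $\bar L=3$, $\bar S=1$ and $\widehat S=2$. For $|w|\le1$, the maximizer at the prices

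$$\lambda_1=\lambda_2=3+3w,\qquad\lambda_3=0,\qquad\mu_{21}=-24-4w$$

is $x_1=19-10w$, $x_2=1$, $y_{21}=19+\frac{10}3w$. For $\delta\le3/5$, the update (3) therefore becomes $w(t+1)=(1-\frac{10}3\delta)w(t)$.

First take $\delta=3/5$, which is below $2/(\bar\alpha\bar L\bar S)=2/3$, and start at $w=1$. Then $w$ alternates between $1$ and $-1$. One limit point has $x_1=29>c_1$ and is infeasible. Thus $\widehat S$ cannot be replaced by $\bar S$.

Next suppose that the rates respond to the prices of the previous round, and take $\delta=3/10<2/(\bar\alpha\bar L\widehat S)$. The recursion is now $w(t+1)=w(t)-w(t-1)$, which has the periodic solution $1,1,0,-1,-1,0,\dots$. The same infeasible limit point occurs, so the stepsize bound does not extend to delayed updates.

## 7. Conclusions

For strongly concave node objectives, delay-free updates and $0<\delta<2/(\bar\alpha\bar L\widehat S)$, optimality of the limit points of DAULT follows from one identity and three elementary estimates. The argument uses neither smoothness of the dual function nor the prior existence of optimal prices. For the objective (1), strict concavity limits each sensor to one relayed flow. Networks with busier relays fall outside the hypotheses of both [1] and this paper unless the node objectives are modified.
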